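\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\due}{due}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Alternating Projections for the Absolute Value Equation:\\ From a Uniform Linear Rate to Doubly Exponential Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
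We study the method of alternating projections (MAP), in exact arithmetic, for the equation $Ax-|x|=c$ with $\|A\|<1$. If $\|A\|\le 1/25$, every MAP sequence that converges to a solution does so at a universal linear rate from the first iteration, and for rational data this event is decidable in polynomial time. Both conclusions fail on the class $\|A\|\le\kappa$ as soon as $\kappa>1/\sqrt2$. We construct equations in this class, of dimension $O(N)$ and polynomial bit size, with a ball of initial points from which MAP converges to a solution but needs more than $2^{2^N}$ iterations to halve the residual. Deciding whether MAP converges to a solution from a given point is EXPTIME-hard. The matrices in these examples are strictly block triangular with two blocks, and for such matrices the positive result extends to $\|A\|\le 3/5$.
\end{abstract}

\section{Introduction}

The \emph{absolute value equation (AVE)}
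\begin{equation}\label{eq:AVE}
Ax-|x|=c,\qquad A\in\R^{n\times n},\ c\in\R^n,
\end{equation}
is a standard reformulation of the linear complementarity problem~\cite{MM06}. Alcantara, Chen and Tam~\cite{ACT21} proposed to solve it, and the more general equation $Ax+B|x|=c$, by looking for a common point of
\[
S_1:=\{(x,y):Ax-y=c\}\qquad\text{and}\qquad S_2:=\{(x,y):y=|x|\}
\]
with the \emph{method of alternating projections (MAP)}
\begin{equation}\label{eq:MAP}
\bar z^k\in P_{S_2}(z^k),\qquad z^{k+1}=(x^{k+1},y^{k+1})=P_{S_1}(\bar z^k).
\end{equation}
We say that a MAP sequence \emph{succeeds} if it converges to a point of $S_1\cap S_2$, and we write $\res(x):=\|Ax-|x|-c\|$. Norms are Euclidean or spectral, and arithmetic is exact.

\medskip
MAP succeeds from every point close enough to a solution~\cite{ACT21,DT19}. The finer results of~\cite{ACT21} assume that $Q:=(A^\T-I)(A^\T+I)^{-1}$ is nondegenerate, meaning that its principal minors are nonzero. They describe which fixed points are solutions, and give a local linear rate at solutions without zero entries \cite[Theorems~2.12 and~3.17]{ACT21}. Two sufficient conditions for nondegeneracy are given in \cite[Remark~2.13]{ACT21}.
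\begin{itemize}
\item[(a)] $\sigma_{\min}(A)>1$. Then $Q$ is a $P$-matrix and every fixed point is a solution \cite[Theorem~2.16]{ACT21}. Alcantara and Lee~\cite{AL22} later proved that MAP succeeds from every initial point when $Q$ is a $P$-matrix.
\item[(b)] $\|A\|<1$. Then there can be fixed points that are not solutions, and success depends on the initial point.
\end{itemize}
This paper concerns case (b), where the asymptotic rate of a successful sequence is bounded in terms of $\|A\|$ alone (Lemma~\ref{lem:local}). Two improvements of the local theory suggest themselves. One is an iteration bound valid for all successful sequences. As $S_2$ has only $2^n$ convex pieces, one might expect it to be at worst exponential in the size of the data. The other is a checkable description of the initial points that lead to success.

\medskip
We show that both improvements are possible when $\|A\|$ is small, and that both become impossible well before $\|A\|$ reaches $1$. Call $A$ a \emph{two-block matrix} if, with square diagonal blocks,
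\begin{equation}\label{eq:twoblock}
A=\begin{bmatrix}0&0\\K&0\end{bmatrix}.
\end{equation}
Then $Q=2A^\T-I$ has all principal minors equal to $\pm1$. Fix $\kappa>1/\sqrt2$. For two-block matrices with $\|A\|\le\kappa$, a successful sequence can need doubly exponentially many iterations to halve the residual (Theorem~\ref{thm:delay}). For the same class, deciding success from a given rational point is EXPTIME-hard (Theorem~\ref{thm:hard}), so no polynomial-time criterion exists. This needs no unproved hypothesis from complexity theory. In the other direction, suppose that $\|A\|\le1/25$, or that $A$ is a two-block matrix with $\|A\|\le3/5$. Then every successful sequence has a universal linear rate from its first step, and success is decidable in polynomial time (Theorem~\ref{thm:small} and Corollary~\ref{cor:P}). For two-block matrices the transition therefore lies between $0.6$ and $0.708$. We do not determine it exactly.

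\medskip
We are not aware of earlier lower bounds of this kind for MAP on the AVE. The closest results concern other descent methods. Du et al.~\cite{Du17} make gradient descent pass $d$ saddle points in dimension $d$ with geometrically growing delays, which takes exponential time. Our delays grow in the same way, but there are exponentially many of them. Roughgarden and Wang~\cite{RW16} prove that predicting the $k$-means method is PSPACE-complete.

Our construction borrows several ideas from symmetric threshold networks. Such networks have exponentially long transients~\cite{GM89}, which can serve as a clock for a simulated computation~\cite{Orp96,SOA00}. The recursive clock in Section~\ref{sec:network} is that of Michel and Scott~\cite{MS23}, with different weights; their construction simplifies~\cite{MT10}. Storing data in time differences goes back at least to Maass~\cite{Maa96}, and our encoding of stacks is that of Siegelmann and Sontag~\cite{SS95}. What we add is a way to make MAP perform linear arithmetic on the times it spends near points where $P_{S_2}$ is multivalued, and to let the outcome decide whether it succeeds.

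\medskip
Section~\ref{sec:map} collects basic properties of MAP. Section~\ref{sec:simulation} shows that MAP can simulate a class of timed programs, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:small} treats matrices of small norm and depends only on Section~\ref{sec:map}.

\section{The alternating projections map}\label{sec:map}

\subsection{Projection formulas}

The projection onto $S_2$ acts on each pair by
\begin{equation}\label{eq:proj}
(x_i,y_i)\mapsto\tfrac12(|x_i|+y_i)_+\,(\sigma_i,1),
\end{equation}
where $\sigma_i\in\{\pm1\}$ is the sign of $x_i$ and is arbitrary if $x_i=0$. In the coordinates $u=(y+x)/\sqrt2$, $v=(y-x)/\sqrt2$, it keeps the positive part of the larger of $u_i,v_i$ and sets the other to zero \cite[Proposition~2.2]{ACT21}.

Let $L$ be the orthogonal projector onto $\{(x,Ax):x\in\R^n\}$, and put
\[
r^k:=z^k-\bar z^k,\qquad d_k:=\|r^k\|,\qquad p^k:=Lr^k,\qquad \hat p^k:=(I-L)r^k .
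\]
For $k\ge1$ we have $z^k\in S_1$. Hence $p^k=z^k-z^{k+1}$, $\hat p^k=z^{k+1}-\bar z^k$, and
\begin{equation}\label{eq:descent}
d_{k+1}^2\le\|\hat p^k\|^2=d_k^2-\|p^k\|^2,\qquad d_k\le\res(x^k)\le\sqrt2\,d_k .
\end{equation}
If $\bar z^k$ is also the projection of $z^k$ onto a closed convex set $\mathcal R$, then
\begin{equation}\label{eq:convex}
d_k^2\le\langle r^k,z^k-P_{\mathcal R}(z)\rangle\le\|p^k\|\,\|z^k-z\|+d_k\dist(z,\mathcal R)\qquad\forall z\in S_1 .
\end{equation}

For a two-block matrix, write $x=(\xi,\zeta)$, $c=(-s,g)$ and $D:=\diag(s)$. The AVE becomes
\begin{equation}\label{eq:system}
|\xi|=s,\qquad |\zeta|=K\xi-g .
\end{equation}

\begin{lemma}\label{lem:twoblock}
Let $A$ be given by \eqref{eq:twoblock}, let $s\ge0$, and put $H:=\frac12(I+K^\T K)^{-1}$. If $z^k\in S_1$ and $\sigma^k$ is the sign vector of $\xi^k$ used in \eqref{eq:proj}, then
\begin{equation}\label{eq:iteration}
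|\zeta^{k+1}|=\tfrac12\big(|\zeta^k|+K\xi^k-g\big)_+,\qquad
\xi^{k+1}=H\big(\xi^k+D\sigma^k+2K^\T(g+|\zeta^{k+1}|)\big).
\end{equation}
\end{lemma}

\begin{proof}
On $S_1$ we have $y=(s,K\xi-g)$. By \eqref{eq:proj}, the $x$-part $(\xi',\zeta')$ of $\bar z^k$ satisfies $\xi'=\frac12(\xi^k+D\sigma^k)$ and $|\zeta'|=\frac12(|\zeta^k|+K\xi^k-g)_+$. The projection onto $S_1$ keeps $\zeta'$ and minimizes $\|\xi-\xi'\|^2+\|K\xi-g-|\zeta'|\|^2$ over $\xi$.
\end{proof}

\subsection{Local rate of convergence}

Suppose that $\|A\|\le\nu<1$, and put $\rho:=(1+\nu)^2/(2+2\nu^2)<1$. We have $\|y\|\le\nu\|x\|$ on $\Ran L$ and $\|x\|\le\nu\|y\|$ on $\Ker L$. Therefore
\begin{equation}\label{eq:angle}
\sum_i\max(u_i^2,v_i^2)=\tfrac12\big\||x|+|y|\big\|^2\le\rho\|z\|^2\qquad\forall z\in\Ran L\cup\Ker L .
\end{equation}
Call a vector \emph{complementary} if $u_iv_i=0$ for all $i$. Pairing a complementary vector $e$ with unit vectors of $\Ran L$ and $\Ker L$, we obtain from \eqref{eq:angle} that
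\begin{equation}\label{eq:angle2}
\|Le\|\le\sqrt\rho\,\|e\|,\qquad\|(I-L)e\|\le\sqrt\rho\,\|e\| .
\end{equation}
This gives an explicit form of the local rate in~\cite{ACT21}.

\begin{lemma}\label{lem:local}
Let $\|A\|\le\nu<1$, $z^*\in S_1\cap S_2$ and $k\ge1$. If $\|z^k-z^*\|<|x_i^*|$ for every $i$ with $x_i^*\ne0$, then $\|z^{k+1}-z^*\|\le\rho\|z^k-z^*\|$ and $\|p^k\|\ge\sqrt{1-\rho}\,d_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, $\bar z^k-z^*$ is obtained from $z^k-z^*$ by keeping at most one of $u_i,v_i$ in each pair and setting the rest to zero. The first claim follows from \eqref{eq:angle} and \eqref{eq:angle2}. The same description gives $d_k^2\ge(1-\rho)\|z^k-z^*\|^2$ and $d_k^2=\langle r^k,z^k-z^*\rangle\le\|p^k\|\|z^k-z^*\|$, which imply the second.
\end{proof}

\section{Simulation of timed programs}\label{sec:simulation}

We first define the programs and state the simulation result. Its proof has three steps. We encode the control flow in a symmetric threshold network, give the network a fading memory that produces the right waiting times, and realize the resulting recursion by \eqref{eq:iteration}.

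\subsection{Timed programs}

\begin{definition}
A \emph{timed program} consists of a finite directed graph, whose vertices are called \emph{states}, and a finite set of \emph{stamps}. Each stamp $a$ has a rational \emph{multiplier} $C_a\ge4$. Each state \emph{resets} a set of stamps. A state is either \emph{plain}, or it \emph{waits on} one stamp $a$, in which case it resets $a$ and no other stamp. There is a plain start state that resets all stamps, and a plain accepting state $q_+$ without successors.
\end{definition}

\begin{definition}
An \emph{$E$-run} is a finite sequence of visits to states, at strictly increasing nonnegative integer times, that begins with the start state and obeys the following rule. Let $t$ be the time of the current visit, and let $t_a\le t$ be the time of the latest visit that reset $a$. For each successor $q$ of the current state put
\[
\due(q):=\begin{cases}t&\text{if $q$ is plain},\\ t+C_a(t-t_a)&\text{if $q$ waits on $a$}.\end{cases}
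\]
The next visit is to a successor $q$ with smallest due time, at a time in $[\due(q),\due(q)+E]$. The run is \emph{complete} if its last state has no successor.

A program is \emph{$(J,E)$-safe} if every $E$-run has at most $2^J$ visits and, at each of them, the due times of distinct successors differ by more than $E$.
\end{definition}

\begin{proposition}\label{prop:simulation}
Fix a rational $\kappa\in(1/\sqrt2,1)$ and a finite set $\mathcal C$ of multipliers. Let $J$ be sufficiently large and $E:=J^3$. Consider a $(J,E)$-safe program with at most $J$ states, at most $J$ stamps, and multipliers in $\mathcal C$. There are a solvable AVE with a two-block matrix $A$, $\|A\|\le\kappa$, and a point $\hat z$ with the following property. To every MAP sequence with $\|z^0-\hat z\|\le1$ corresponds a complete $E$-run such that:
\begin{itemize}
\item[(i)] if the run visits $q_+$ at time $t$, then the sequence succeeds and $\res(x^k)>\frac12\res(x^0)>0$ for all $k\le t$;
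\item[(ii)] if the run does not visit $q_+$, then $\res(x^k)>\frac12\res(x^0)>0$ for all $k$.
\end{itemize}
Rational data $(A,c,\hat z)$ with this property can be computed in time polynomial in $J$. There also exist such data of polynomial bit size with $n=O(J)$.
\end{proposition}

In the rest of this section, implied constants depend only on $\kappa$ and $\mathcal C$.

\subsection{A symmetric threshold network}\label{sec:network}

Add a state $q_0$ whose only successor is the start state. The set $U$ of \emph{units} consists of $0/1$ variables $X_q,Y_q,Z_q$ for each state $q$, and $v_{j,1},\dots,v_{j,7}$ for $1\le j\le J$. A configuration is a vector $\omega\in\{0,1\}^U$. In the initial configuration only $Z_{q_0}$ is on.

The units are grouped into \emph{nodes}. Level $j\ge1$ has the nodes $v_{j,1},\dots,v_{j,7}$, in this order. Level $0$ has the three nodes
\[
X:=\sum_qX_q,\qquad Z:=1-\sum_qZ_q,\qquad Y:=\sum_qY_q,
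\]
in this order, which we call \emph{layers}. All nodes are initially $0$. The \emph{rank} of a node is its position in the list $Y,Z,X,v_{1,7},\dots,v_{1,1},v_{2,7},\dots,v_{J,1}$.

The nodes are meant to toggle between $0$ and $1$ in the order given by the \emph{schedule} $\mathcal P_J$, where $\mathcal P_0:=(X,Z,Y)$ and
\[
\mathcal P_j:=(v_{j,1},v_{j,2},\mathcal P_{j-1},v_{j,3},v_{j,4},\mathcal P_{j-1},v_{j,5},v_{j,6},\mathcal P_{j-1},v_{j,7}).
\]
Each toggle is carried out by switching one \emph{enabled} unit. At the turn of $v_{j,i}$, that unit is enabled. If $Z_{q'}$ is on, the next two copies of $\mathcal P_0$ are carried out by the switches
\[
X_q\text{ on},\quad Z_{q'}\text{ off},\quad Y_q\text{ on};\qquad X_q\text{ off},\quad Z_q\text{ on},\quad Y_q\text{ off}.
\]
At the first of these turns, $X_q$ is enabled for every successor $q$ of $q'$. At each of the other five, only the displayed unit is enabled. Switching $X_q$ on is a \emph{visit} to $q$. The schedule has room for $(3^J+1)/2\ge2^J$ visits, and fewer than $6(J+1)$ switches lie between consecutive visits. Consecutive turns belong to different nodes.

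To enforce the schedule we use weighted \emph{bonds} $(\phi,\psi)$, where the \emph{leader} $\phi$ and the \emph{follower} $\psi$ are affine functions of the nodes.
\begin{itemize}
\item Every node of rank $r$ is the follower of a \emph{drive bond} of weight $R^r$, where $R:=J^3$. The leader is the preceding node of the same level. For the first node of level $j-1$ the leader is $v_{j,2}-v_{j,4}+v_{j,6}$, and for $v_{J,1}$ it is the constant $1$.
\item For $1\le j\le J$, a \emph{return bond} of weight $1$ has the last node of level $j-1$ as leader and $v_{j,3}-v_{j,5}+v_{j,7}$ as follower.
\end{itemize}
Along the schedule, both sides of each bond stay in $\{0,1\}$. The leader changes only when the two sides are equal, and the follower only when they differ. Apart from its own drive bond, a node of rank $r$ occurs in at most two bonds, each of weight at most $R^{r-1}$.

Define the multilinear quadratic polynomial $\Phi:=\Phi_1+\Phi_2+\Phi_3$ by
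\begin{align*}
\Phi_1&:=\tfrac12\sum_{(\phi,\psi)}\operatorname{weight}(\phi,\psi)\,(2\phi-1)(2\psi-1),\\
\Phi_2&:=\sum_q\big(X_qY_q+Y_qZ_q-X_q-Y_q-Z_q\big)+\sum_{q'\to q}Z_{q'}X_q,\\
\Phi_3&:=-4\sum_{\{q,q'\},\,q\ne q'}\big(R^2X_qX_{q'}+RZ_qZ_{q'}+Y_qY_{q'}\big).
\end{align*}
For a unit $i$, let $w_i$ be the total weight of the bonds whose follower contains its node, minus the total weight of those whose leader does. Put
\[
F_i(\omega):=\partial_i\Phi(\omega)+w_i(2\omega_i-1),\qquad m_i(\omega):=(2\omega_i-1)F_i(\omega).
\]
Then $F(\omega)=W\omega+b$ with $W$ symmetric and $W_{ii}=2w_i$.

\begin{lemma}\label{lem:margin}
In every configuration reached by switching enabled units, $m_i=0$ if $i$ is enabled and $m_i\ge1$ otherwise.
\end{lemma}

\begin{proof}
We have $m_i=w_i-G$, where $G$ is the gain in $\Phi$ from switching $i$. Let $r$ be the rank of the node of $i$. At most one unit of each layer is on, so a switch changes $\Phi_2$ by at most $1$.

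Suppose first that the switch turns on a second unit of a layer. A layer occurs in two bonds, and $w_i=R^r-R^{r-1}$. Hence $G\le R^r+R^{r-1}+1-4R^{r-1}\le w_i-1$.

Any other switch toggles the node and leaves $\Phi_3$ unchanged. There are three cases.

If it is the node's turn, then $\Phi_1$ gains exactly $w_i$. Each of the six displayed switches leaves $\Phi_2$ unchanged, while turning on a unit that is not enabled lowers $\Phi_2$ by $1$. So $G=w_i$ if $i$ is enabled, and $G=w_i-1$ otherwise.

If the node equals the leader of its drive bond, then $G\le-R^r+2R^{r-1}+1\le w_i-1$.

In the remaining case, the node is one of $v_{j,3},v_{j,5},v_{j,7}$, and the copy of $\mathcal P_{j-1}$ preceding its turn is unfinished. Of the nodes bonded to it, only the last node of level $j-1$ will change before that turn, and it will change once. The return bond thus contributes $-1$ instead of $+1$, and $G=w_i-2$.
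\end{proof}

\subsection{Waiting times}\label{sec:timing}

We next split $W$ into parts that respond at different rates. Put $\lambda_0:=1/(2+2\kappa^2)\in(\frac14,\frac13)$. Choose a rational $\lambda_1\in(\frac13,0.35)$ such that $\lambda_1^{C/(1+C)}$ is rational for all $C\in\mathcal C$; a suitable power of a rational number will do. For a stamp $a$, put
\[
\lambda_a:=\lambda_1^{C_a/(1+C_a)}\in(\lambda_1,0.45).
\]
The index $\alpha$ will range over $0$, $1$ and the stamps, and $\bar\lambda_\alpha:=\lambda_\alpha/(1-\lambda_\alpha)<1$. Define
\begin{gather*}
s_i:=\Big\lceil\big(2W_{ii}/(\bar\lambda_0+\bar\lambda_1)\big)^{1/2}\Big\rceil,\qquad D:=\diag(s),\qquad M:=\max_is_i^2,\\
\Delta:=\lceil2\log_{4/3}M\rceil,\qquad\Delta':=18(J+1)\Delta,\qquad\gamma:=3^{-\Delta-2},\qquad\delta:=3^{-\Delta'-2}.
\end{gather*}
Note that $\Delta=O(J\log J)$ and $\Delta'=O(J^2\log J)=o(E)$.

Call $X_q$ a \emph{timer} if $q$ is a waiting state. Let $\gamma_i:=0$ for timers and $\gamma_i:=\gamma$ for all other units, and define $\tilde F(\omega)=\tilde W\omega+\tilde b$ by $\tilde F_i:=F_i-\gamma_i(2\omega_i-1)$. For a stamp $a$, let $\chi_a$ be the indicator vector of the units $X_q$ such that $q$ resets $a$, and put $V_a:=\delta\chi_a\chi_a^\T$. Then $\sum_a\|V_a\|\le\gamma$. Finally, determine $V_0$ and $V_1$ from
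\begin{equation}\label{eq:V}
\sum_\alpha V_\alpha=D^2,\qquad\sum_\alpha\bar\lambda_\alpha V_\alpha=\tilde W .
\end{equation}

A unit of rank $r$ has $s_i^2$ of order $R^r$. The entries of $W$ between ranks $r<r'$ are $O(R^r)$, and its off-diagonal entries within rank $r$ are $O(R^{r-1})$. Consequently
\[
\big\|D^{-1}WD^{-1}-\tfrac12(\bar\lambda_0+\bar\lambda_1)I\big\|=O(|U|R^{-1/2})=O(J^{-1/2}).
\]
So $D^{-1}V_0D^{-1}$ and $D^{-1}V_1D^{-1}$ are close to $\frac12I$, and all $V_\alpha$ are positive semidefinite. By the Cauchy--Schwarz inequality, $\sum_\alpha|(V_\alpha)_{ij}|\le s_is_j\le M$.

Let $G_l:=\sum_\alpha\lambda_\alpha^lV_\alpha$. Let $\omega^k$ be the initial configuration for $k<0$, and for $k\ge0$ consider
\begin{equation}\label{eq:recursion}
h^k=\tilde b+\sum_{l\ge1}G_l\,\omega^{k-l}+\epsilon^k,\qquad
\omega_i^k=\begin{cases}1&\text{if }h_i^k>0,\\0&\text{if }h_i^k<0,\end{cases}
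\end{equation}
with either value allowed if $h_i^k=0$. The perturbation $\epsilon^k$ is assumed to satisfy
\begin{equation}\label{eq:eps}
|\epsilon_i^k|\le\tfrac\delta2\,2^{-k}\ \text{ for all }i,\qquad|\epsilon_i^k|\le\tfrac\delta2\,\lambda_a^k\ \text{ if $i$ is a timer waiting on $a$}.
\end{equation}

\begin{lemma}\label{lem:timing}
In every solution of \eqref{eq:recursion}, only enabled units switch, they switch one at a time, and the visits form a complete $E$-run.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:margin}, exactly $v_{J,1}$ switches at time $0$. We argue by induction, showing also that consecutive switches are at least $\Delta$ steps apart, and that a unit other than a timer switches within $3\Delta$ steps of the preceding switch.

Let the latest switch be that of unit $j$ at time $t$, leading from $\omega^-$ to $\omega$. Put $T_l:=\sum_{l'>l}G_{l'}=\sum_\alpha\bar\lambda_\alpha\lambda_\alpha^lV_\alpha$. Its entries are at most $M2^{-l}$ in absolute value. For $k=t+l$ with $l\ge1$, up to and including the time of the next switch, summation by parts gives
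\begin{equation}\label{eq:tail}
h^k=\tilde F(\omega)-\sum_{t'\le t}T_{k-t'}(\omega^{t'}-\omega^{t'-1})+\epsilon^k .
\end{equation}

\emph{Step 1: which units can switch.} By \eqref{eq:V}, for $i\ne j$,
\begin{equation}\label{eq:offdiag}
(T_l)_{ij}=\varphi(l)W_{ij}+O(\gamma2^{-l}),\qquad\varphi(l):=\frac{\bar\lambda_1\lambda_1^l-\bar\lambda_0\lambda_0^l}{\bar\lambda_1-\bar\lambda_0}.
\end{equation}
The error term vanishes if $j$ is not in the layer $X$. We have $\lambda_1^l\le\varphi(l)\le\varphi(1)<1$. The earlier switches and $\epsilon^k$ contribute $O(M2^{-\Delta-l})$ to each entry of \eqref{eq:tail}. Since $M^2\le(4/3)^\Delta$, we obtain for $i\neq j$ and large $J$
\begin{equation}\label{eq:signed}
(2\omega_i-1)h_i^k\ge(1-\varphi(l))\,m_i(\omega)+\varphi(l)\,m_i(\omega^-)-\gamma-\tfrac12\big(\tfrac23\big)^\Delta2^{-l}.
\end{equation}
If $i$ is not enabled, the right side is positive by Lemma~\ref{lem:margin}, so $i$ does not switch. Unit $j$ does not switch back either. Indeed, $|\tilde F_j(\omega^-)|\le\gamma$ and $(\tilde W-T_l)_{jj}\ge(G_1)_{jj}\ge\lambda_0s_j^2\ge1$, while the other terms are $O(M2^{-\Delta})$.

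If $i$ is enabled, it was not enabled at the previous turn, so $m_i(\omega^-)\ge1$. For $l\le\Delta$ the right side of \eqref{eq:signed} is then at least $\frac12 3^{-l}-\gamma>0$. If moreover $i$ is not a timer, then \eqref{eq:tail} gives $(2\omega_i-1)h_i^k\le-\gamma+3M2^{-l}$, which is negative for $l\ge3\Delta$. This completes the induction step at every turn other than a visit.

\emph{Step 2: timers.} Suppose that the next switch is a visit and that $i=X_q$ is an enabled timer waiting on $a$. Then $\tilde F_i(\omega)=0$ and $\chi_a^\T\omega=0$. Also $j$ is not in a layer, and row $i$ of $V_{a'}$ vanishes for all stamps $a'\ne a$. Separating the rates $\lambda_0,\lambda_1$ from $\lambda_a$, we write
\[
h_i^k=-f_k+g_k,\qquad g_k:=\delta\sum_{l'\ge1}\lambda_a^{l'}\chi_a^\T\omega^{k-l'}+\epsilon_i^k .
\]
By \eqref{eq:tail} and \eqref{eq:offdiag}, the latest switch contributes $\varphi(l)m_i(\omega^-)\in[\lambda_1^l,M\lambda_1^l]$ to $f_k$. The earlier ones contribute at most $2M\lambda_1^{l+\Delta}$ in absolute value. Let $t^*\ge0$ be the last time with $\chi_a^\T\omega^{t^*}=1$, which exists because the start state resets $a$. Then
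\[
\tfrac12\lambda_1^l\le f_k\le2M\lambda_1^l,\qquad\tfrac\delta2\lambda_a^{k-t^*}\le g_k\le3\delta\lambda_a^{k-t^*}.
\]
Put $\theta:=\lambda_a/\lambda_1>1$, so that $\lambda_a=\theta^{-C_a}$ and $\theta^{1+C_a}=1/\lambda_1<3$. We get
\begin{equation}\label{eq:ratio}
\frac{\delta}{4M}\,\theta^{k-\tau}\le\frac{g_k}{f_k}\le6\delta\,\theta^{k-\tau},\qquad\tau:=t+C_a(t-t^*).
\end{equation}
No timer is switched on between visits. Switching a timer \emph{off} needs separate attention, because $\gamma_i=0$ there as well, and we treat it in Step~3. Granting that it also takes at most $3\Delta$ steps, $t$ exceeds the time of the current visit by at most $\Delta'$, and $0\le t^*-t_a\le\Delta'$. Hence $|\tau-\due(q)|\le(1+C_a)\Delta'$.

If $k<\due(q)$, then \eqref{eq:ratio} gives $g_k/f_k\le6\delta\,3^{\Delta'}<1$, so $h_i^k<0$. If $k\ge\due(q)+E-1$, it gives $h_i^k>0$, because $\Delta'+\log(M/\delta)=o(E)$. By Step~1, the same two conclusions hold for a plain successor. Due times differ by more than $E$, so the successor with the smallest one is visited, alone and within the required interval.

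\emph{Step 3: switching a timer off.} For this switch we make one adjustment to $\tilde F$, which is part of its definition from now on. For every timer $i$ we subtract $\gamma\omega_i$ from $\tilde F_i$, that is, we lower $\tilde W_{ii}$ by $\gamma$ in \eqref{eq:V}. This has no effect on $\tilde F_i(\omega)$ when $\omega_i=0$, which is all that Step~2 uses. The estimates on the $V_\alpha$ and the inequality \eqref{eq:signed} already allow diagonal changes of size $O(\gamma)$ and $\gamma$, respectively. When $\omega_i=1$, the timer now has $(2\omega_i-1)\tilde F_i=m_i-\gamma$, like any other unit. So Step~1 shows that it switches off within $3\Delta$ steps of being enabled.

The schedule has room for all visits of a safe program, so the run is complete.
\end{proof}

\subsection{Construction of the equation}

We use the fact that a rational positive semidefinite matrix of order $j$ can be written as $\Xi\Xi^\T$ with $\Xi$ rational of polynomial bit size. To see this, take an $LDL^\T$ factorization and write each pivot $a/b=ab/b^2$ as a sum of rational squares. The four-square theorem gives at most $4j$ columns. Using the binary expansion of $ab$ instead gives polynomially many columns in polynomial time. These two choices yield the two versions of the data in Proposition~\ref{prop:simulation}.

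\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
Let $o$ be the unit $X_{q_+}$, and let $t\le\infty$ be the time at which it switches on. For $k\le t$, the recursion \eqref{eq:recursion} does not involve $(G_l)_{oo}$. We may therefore increase $s_o$, adding the increase of $s_o^2$ to $(V_0)_{oo}$, and Lemma~\ref{lem:timing} remains valid up to time $t$. The number $M$ keeps its old value. Put $\Theta:=M+\|s-s_oe_o\|+2\|\tilde b\|$, where $e_i$ denotes a coordinate vector. This does not depend on the new $s_o$.

\emph{The matrix $H$.} Factor $V_\alpha=\Xi_\alpha\Xi_\alpha^\T$ for $\alpha\ne0$, and let $\Xi$ consist of the blocks $D^{-1}\Xi_\alpha$ side by side. By \eqref{eq:V}, $\|\Xi\|\le1$. Factoring $I-\Xi^\T\Xi$, we append rows to $\Xi$ so that its columns become orthonormal. Extend $s$, $D$ and $\omega^k$ by zeros on the new rows. Let $\Lambda$ be diagonal, with entry $\lambda_\alpha$ for each column of $\Xi_\alpha$, and put
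\[
H:=\lambda_0(I-\Xi\Xi^\T)+\Xi\Lambda\Xi^\T,\qquad\hat e:=(I-\Xi\Xi^\T)e_o .
\]
The $U\times U$ block of $DH^lD$ is $G_l$. We have $\|H^ke_i\|\le\lambda_a^k$ if $i$ is a timer waiting on $a$. Moreover, $H\hat e=\lambda_0\hat e$ and $1-\hat e_o=\|e_o-\hat e\|^2\le M/s_o^2$.

\emph{The matrix $K$.} The spectrum of $(2H)^{-1}-I$ lies in $[\frac19,\kappa^2]$, and $\hat e$ is in the eigenspace of $\kappa^2$, with $\|\hat e\|\le1$. So there is a rational $K_0$ with $2K_0^\T K_0=(2H)^{-1}-I-\kappa^2\hat e\hat e^\T$. After adding zero rows, $K_0$ has $m/2$ rows with $m$ a perfect square. Put
\[
\mathbf u:=m^{-1/2}(1,\dots,1)^\T\in\R^m,\qquad K:=\begin{bmatrix}K_0\\-K_0\end{bmatrix}+\kappa\,\mathbf u\hat e^\T .
\]
Then $H=\frac12(I+K^\T K)^{-1}$, $\|K\|\le\kappa$ and $K^\T\mathbf u=\kappa\hat e$. In particular, $\|Ke_o-\kappa\mathbf u\|^2\le2\kappa^2(1-\hat e_o)$.

\emph{The right-hand side.} Let $\bar\xi_i:=2\tilde b_i/s_i$ on $U$ and $\bar\xi_i:=0$ elsewhere. Put
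\[
f:=s+(H^{-1}-I)\bar\xi,\qquad g:=\frac{s_o}{2\kappa}\mathbf u+\frac12K(K^\T K)^{-1}(f-s_o\hat e),
\]
so that $2K^\T g=f$. This defines $A$ and $c=(-s,g)$. With errors measured in norm,
\begin{equation}\label{eq:big}
\begin{aligned}
f&=s_oe_o+O(\Theta),&g&=\frac{s_o}{2\kappa}\mathbf u+O(\Theta),\\
Ke_o&=\kappa\mathbf u+O(\Theta/s_o),\qquad&He_o&=\lambda_0e_o+O(\Theta/s_o).
\end{aligned}
\end{equation}
Choose $s_o$ larger than a sufficiently large constant times $\Theta\sqrt m$. Since $m$ is polynomially bounded in $J$ and $\log s_o$, polynomially many bits suffice. Then $Ke_o>0$. For every sign vector $\sigma$ with $\sigma_o=1$,
\begin{equation}\label{eq:feasible}
KD\sigma-g=\Big(\kappa-\frac1{2\kappa}\Big)s_o\mathbf u+O(\Theta)>0,
\end{equation}
because $\kappa>1/\sqrt2$. Each such $\sigma$, with any choice of signs for $\zeta$, gives a solution of \eqref{eq:system}.

\emph{Up to time $t$.} Let $\hat z$ be the point of $S_1$ with $\zeta=0$ and $\xi=\bar\xi+2\sum_{l\ge1}H^lD\omega^{-l}$. Suppose that $\|z^0-\hat z\|\le\varepsilon:=\delta/(2s_o)$. At $\hat z$ we have $|\xi_i|>\varepsilon$ on $U$, the appended pairs are $(0,0)$, and all entries of $K\xi-g$ are below $-2$. By \eqref{eq:proj}, $\bar z^0$ is within $\varepsilon$ of $P_{S_2}(\hat z)$, and $\zeta^1=0$.

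Define $\omega^k$ on $U$ by $\sigma^k=2\omega^k-1$. We claim that for $1\le k\le t$,
\begin{equation}\label{eq:xi}
\zeta^k=0,\qquad\xi^k=\bar\xi+2\sum_{l\ge1}H^lD\omega^{k-l}+H^ke,
\end{equation}
with a fixed vector $e$ of norm at most $2\varepsilon$. We have just seen this for $k=1$. If it holds for some $k\le t$, then $\|\xi^k\|=O(\Theta)$, since $\omega_o$ vanishes before time $t$. Hence $K\xi^k<g$ by \eqref{eq:big}, and \eqref{eq:iteration} gives \eqref{eq:xi} for $k+1$.

It follows that $h^k:=\frac12(D\xi^k)_U$ satisfies \eqref{eq:recursion} and \eqref{eq:eps} up to time $t$, and Lemma~\ref{lem:timing} provides the run. For all $k\le t$, including $k=0$,
\[
\res(x^k)=\big(1+(2\kappa)^{-2}\big)^{1/2}s_o+O(\Theta).
\]
This proves (ii) and the inequality in (i).

\emph{After time $t$.} Let $t<\infty$. By \eqref{eq:descent}, $\res(x^k)=O(s_o)$ for all $k$, so $\|\xi^k\|$ and $\|\zeta^k\|$ are $O(s_o)$. Suppose that $\sigma_o^k=1$, as is the case for $k=t$. The vector $\xi^k+D\sigma^k+f+2K^\T|\zeta^{k+1}|$ has norm $O(s_o)$. Its entry $o$ is at least $s_o$, because $Ke_o>0$ and $f_o>0$. By \eqref{eq:iteration} and \eqref{eq:big}, $\xi_o^{k+1}\ge\lambda_0s_o-O(\Theta)>0$. Thus $\sigma_o^k=1$ for all $k\ge t$.

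By \eqref{eq:feasible}, each $\bar z^k$ with $k\ge t$ is the projection of $z^k$ onto a convex piece of $S_2$ that contains a solution. The sequence is bounded, there are finitely many solutions, and $p^k\to0$ by \eqref{eq:descent}. So \eqref{eq:convex} gives $d_k\to0$, and all cluster points are solutions. A bounded sequence with finitely many cluster points and steps tending to zero converges.

Finally, MAP commutes with multiplication of $c$ and $z^0$ by a positive number. Multiplying $c$ and $\hat z$ by $1/\varepsilon$ makes the radius equal to $1$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

It remains to write suitable programs. Both theorems below hold for every choice of projections in \eqref{eq:MAP}.

\subsection{Doubly exponential delay}

\begin{theorem}\label{thm:delay}
Fix $\kappa>1/\sqrt2$. For every sufficiently large $N$ there are rational data $(A,c,\hat z)$, of dimension $n=O(N)$ and bit size polynomial in $N$, such that $A$ is a two-block matrix with $\|A\|\le\kappa$ and the following holds. Every MAP sequence with $\|z^0-\hat z\|\le1$ converges to a solution, but
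\[
\res(x^k)>\tfrac12\res(x^0)>0\qquad\text{for all }k\le2^{2^N}.
\]
\end{theorem}

\begin{proof}
We may assume that $\kappa<1$ is rational. All multipliers will be $4$. The program will have $O(N)$ states and stamps and make $O(N2^N)$ visits. We take $J$ to be a large constant multiple of $N$, so that $E=J^3<16^N$.

Fix two stamps $a,a'$. The subroutine $\mathsf G$ is a path of three states. The first is plain and resets $a'$, the second waits on $a$, and the third waits on $a'$. Suppose that $a$ was last reset $\ell$ steps before the first of these visits. Then the first wait lasts at least $4\ell$ steps and the second at least $16\ell$. As $a$ is reset between the two waits, its age afterwards is at least $16\ell$. All copies of $\mathsf G$ use the same two stamps, and apart from the start state no other state resets them. Hence the $j$th execution of a copy of $\mathsf G$ lasts at least $16^j$ steps.

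The program begins with $N$ consecutive copies of $\mathsf G$. From then on, a bit can be stored in a pair of further stamps. To write it, reset one of them, execute $\mathsf G$, and reset the other, with the order encoding the value. To read it, branch to two states that wait on the two stamps. Their due times differ by at least $4\cdot16^N>E$, and the state with the more recent stamp is visited. A bit is always rewritten after it has been read.

The program now writes $N$ zero bits and increments this binary counter until it overflows. An increment reads and complements the bits in turn, stopping after the first zero. On overflow the program goes to $q_+$. It is $(J,E)$-safe and executes $\mathsf G$ at least $2^N$ times, so every complete $E$-run reaches $q_+$ after time $16^{2^N}$. Proposition~\ref{prop:simulation}(i) completes the proof.
\end{proof}

\begin{remark}
For $\kappa=3/4$, Lemma~\ref{lem:local} shows that these sequences eventually contract by the factor $49/50$ at each step, in every dimension. So the delay is not caused by a poor local rate. The construction does rely on the exact equalities in Lemma~\ref{lem:margin}, and we make no claim about perturbed $A$ and $c$ or about rounding errors. The radius $1$ is a normalization, and the ball is small compared with $\|c\|$.
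\end{remark}

\subsection{Hardness of predicting success}

The times produced by the preceding program have exponentially many binary digits. We use these digits as the memory of a computation.

\begin{theorem}\label{thm:hard}
Fix $\kappa>1/\sqrt2$. Given rational $(A,c,z^0)$, deciding whether MAP succeeds from $z^0$ is EXPTIME-hard under polynomial-time many-one reductions. This holds even if $A$ is a two-block matrix with $\|A\|\le\kappa$, the equation is solvable, and the answer is the same for all MAP sequences starting within distance $1$ of $z^0$. In particular, the problem has no polynomial-time algorithm.
\end{theorem}

\begin{proof}
\emph{A linear machine.} Fix a language in EXPTIME. It is decided in exponential time by a machine with two stacks over the digits $\{1,3\}$, each initially an infinite string of ones. A step inspects the top digit of one stack. Depending on that digit and the control state, it pops the digit, pushes a digit onto a stack or does nothing, and then changes the control state. An input word is loaded by linearly many extra control states. Choose $N$ large, at least the input length and polynomial in it, so that the machine halts within $2^{N/2}$ steps.

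Encode a stack $a_1a_2\dots$ by $\beta=\sum_ia_i4^{-i}$. Pushing $a$ gives $(\beta+a)/4$, and popping $a$ gives $4\beta-a$. We have $|\beta-\frac23|\ge\frac16$, and the sign of $\beta-\frac23$ determines the top digit. Describe the stacks after $k$ steps by
\[
\mu^k:=\big(1,\ \beta_1,\ \beta_2,\ \beta_i-\tfrac23\big),
\]
where $i$ is the stack to be inspected next. Then $\mu^{k+1}=B\mu^k$. The rational matrix $B$ is determined by the control state and the sign of $\mu^k_4$, and belongs to a fixed finite set.

\emph{Rounds.} The program first runs the counter of Theorem~\ref{thm:delay} to overflow and then works in rounds. Each round contains six plain states called \emph{marks}. We denote their times by $\tau=(\tau_0,\dots,\tau_5)$ in the previous round and by $\tau'$ in the current one. Even and odd rounds use disjoint states. A state that \emph{waits on $\tau_i$} has a private stamp, which is reset by every $i$th mark of the opposite parity. Such a state is visited at most once per round, so its stamp holds $\tau_i$ whenever it is used.

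A \emph{block} is a path of six states that wait on $\tau_0,\dots,\tau_5$ in turn, with multipliers $C_0,\dots,C_5$. Each changes the current time by $t\mapsto(1+C_i)t-C_i\tau_i+O(E)$. Given a rational vector $w>0$, choose $C_i:=w_i/(1+\sum_{l>i}w_l)$. Then $\prod_{l\ge i}(1+C_l)=1+\sum_{l\ge i}w_l$, so the block acts by
\[
t\mapsto\Big(1+\sum_iw_i\Big)t-\langle w,\tau\rangle+O(E).
\]
For $w_i^0:=5\cdot6^{5-i}$, all multipliers equal $5$ and $1+\sum_iw_i^0=\Pi:=6^6$. Let $\ell$ range over a fixed finite set of rational linear forms whose coefficients sum to zero. For a small rational constant $\eta>0$, every $w=w^0+\eta\ell$ has the same sum as $w^0$ and gives multipliers at least $4$. If this block is placed between marks $j-1$ and $j$, then
\begin{equation}\label{eq:block}
\Pi\tau'_{j-1}-\tau'_j=\langle w^0,\tau\rangle+\eta\,\ell(\tau)+O(E).
\end{equation}

\emph{Arithmetic and tests.} The data are held in the forms
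\[
\ell_j(\tau):=(\Pi\tau_{j-1}-\tau_j)-(\Pi\tau_4-\tau_5),\qquad j=1,\dots,4,
\]
whose coefficients sum to zero. Write $\vec\ell:=(\ell_1,\dots,\ell_4)$. To apply $B$, use the form $\sum_iB_{ji}\ell_i$ in block $j\le4$ and the zero form in block $5$. By \eqref{eq:block},
\begin{equation}\label{eq:update}
\vec\ell(\tau')=\eta B\,\vec\ell(\tau)+O(E).
\end{equation}
To choose $B$, the round begins with a branch directly after the mark $\tau_5$. One successor waits on $\tau_4$ with multiplier $\Pi+1$, and the other on $\tau_3$ with multiplier $\Pi$. Their due times differ by
\[
(\Pi+1)(\tau_5-\tau_4)-\Pi(\tau_5-\tau_3)=\ell_4(\tau).
\]
So the branch reads the sign of $\ell_4(\tau)$ whenever $|\ell_4(\tau)|>E$. For each control state and parity, the program has one such branch, followed on each side by the marks and blocks for the appropriate $B$. When the machine halts, the program goes to $q_+$ if it accepts, and otherwise to another plain state without successors.

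\emph{Initialization and errors.} Round $0$ consists of six marks, with a copy of $\mathsf G$ between the first two. The gap $\Gamma$ between these two marks is at least $16^{2^N}$. Round $1$ has no branch, and uses the form $\mu_j^0(\tau_1-\tau_0)$ in block $j\le4$ and the zero form in block $5$. Take $\eta$ so small that also $\eta\|B\|\le\frac12$ for all $B$. As long as the branches are correct, \eqref{eq:update} shows that the marks of round $k+1$ satisfy
\[
\vec\ell(\tau)=\eta^{k+1}\Gamma\mu^k+O(E),
\]
with a constant independent of $k$. The program has $O(N)$ states and stamps, and its multipliers lie in a fixed finite set. So we may again take $J=O(N)$ and $E=O(N^3)$. For $k\le2^{N/2}$ and large $N$, we have $\eta^{k+1}\Gamma|\mu_4^k|\ge2^{2^N}$. By induction every branch is correct, with due times more than $E$ apart. There are $O(N2^N)$ visits in total.

The program is therefore $(J,E)$-safe, and its complete $E$-runs visit $q_+$ exactly when the machine accepts. Proposition~\ref{prop:simulation} gives the reduction. The last assertion follows from the time hierarchy theorem~\cite{HS65}.
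\end{proof}

\section{Rate of convergence for matrices of small norm}\label{sec:small}

We now show that the constant $1/\sqrt2$ in Section~\ref{sec:lower} cannot be replaced by an arbitrarily small one. If $\|A\|$ is small enough, a sequence that makes one slow step can no longer succeed.

\begin{theorem}\label{thm:small}
There is an absolute constant $\beta<1$ with the following property. Suppose that
\begin{itemize}
\item[(i)] $\|A\|\le1/25$, or
\item[(ii)] $A$ is a two-block matrix and $\|A\|\le3/5$.
\end{itemize}
Then a MAP sequence succeeds if and only if $d_{k+1}\le\beta d_k$ for all $k\ge1$.
\end{theorem}

\begin{proof}
The condition is sufficient because $\|z^{k+1}-z^k\|\le d_k$. For necessity, consider a successful sequence. By \eqref{eq:descent}, it is enough to bound $d_k$ by an absolute constant times $\|p^k\|$.

(i) Let $\nu=0.04$, so that $\rho\le0.54$. We claim that $\bar z^{k+1}-\bar z^k=e+e'$, where $e$ is complementary, $e'$ has zero $y$-part, and
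\begin{equation}\label{eq:split}
\|e\|\le\sqrt\rho\,\|p^k\|,\qquad\|e'\|\le2\nu\|\hat p^k\| .
\end{equation}
Consider one pair in the coordinates $(u,v)$, and let $\varpi$ be the larger of $|u^{k+1}-u^k|$ and $|v^{k+1}-v^k|$. If its two projections lie on a common half-axis, their difference has length at most $\varpi$, and we assign it to $e$. Otherwise, by symmetry, they are $(t,0)$ and $(0,t')$, with $t=\max(u^k,v^k)>0$ and $t'=v^{k+1}\ge u^{k+1}$. We assign $(0,t'-t)$ to $e$ and $(-t,t)$ to $e'$. Here $|t'-t|\le\varpi$, and the $x$-coordinate of this pair in $\hat p^k$ is $(u^{k+1}-t-v^{k+1})/\sqrt2\le-t/\sqrt2$. Now \eqref{eq:split} follows from \eqref{eq:angle} and the fact that the $x$-part of $\hat p^k$ has norm at most $\nu\|\hat p^k\|$.

We have $r^{k+1}=\hat p^k-e-e'$ and $\|(I-L)e'\|\le\nu\|e'\|$. Together with \eqref{eq:angle2}, this gives
\[
\|p^{k+1}\|\le\rho\|p^k\|+2\nu\|\hat p^k\|,\qquad\|\hat p^{k+1}\|\ge(1-2\nu^2)\|\hat p^k\|-\rho\|p^k\| .
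\]
Suppose that $\hat p^k\ne0$ and $\|p^k\|\le0.4\|\hat p^k\|$ for some $k\ge1$. Then $\|p^{k+1}\|\le0.296\|\hat p^k\|$ and $\|\hat p^{k+1}\|\ge0.78\|\hat p^k\|$, so both properties hold at all later times. But Lemma~\ref{lem:local} gives $\|p^k\|\ge\sqrt{0.46}\,d_k$ for large $k$, a contradiction. Hence $\|p^k\|\ge0.4\|\hat p^k\|$ for all $k\ge1$, as required.

(ii) Shift the indices so that the iterate in question is $z^0\in S_1$. Let $(\xi^*,\zeta^*)$ be the limit of $x^k$; in particular $s\ge0$. Let $\mathcal F$ be the set of indices with $s_i>0$ and $\xi_i^*=-s_i\sigma_i^0$. We first bound $\|s_{\mathcal F}\|$ in terms of $d_0$, and then $d_0$ in terms of $\|s_{\mathcal F}\|$.

Put $a^k:=\xi^{k+1}-\xi^k$, $b^k:=|\zeta^{k+1}|-|\zeta^k|$ and $e^k:=K^\T(Ka^k-b^k)$. By \eqref{eq:iteration},
\begin{equation}\label{eq:kick}
\tfrac12D(\sigma^k-\sigma^{k-1})=a^k-\tfrac12a^{k-1}+e^k\qquad(k\ge1).
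\end{equation}
We have $\|p^k\|^2\ge\|a^k\|^2+\|Ka^k\|^2+\|b^k\|^2$, and also
\[
\|\hat p^k\|^2\ge d_{k+1}^2+\tfrac12\|a^k\|^2+2\|b^{k+1}\|^2 .
\]
The latter is checked pair by pair. For a $\xi$-pair, apply Pythagoras' theorem to the line $y_i=\sigma_i^kx_i$, and use $|s_i-\sigma_i^k\xi_i^{k+1}|\ge|s_i-|\xi_i^{k+1}||$. For a $\zeta$-pair, $\bar z^k$ and $\bar z^{k+1}$ lie on a common half-line, and the inequality for projections onto convex sets applies.

Since $\|e^k\|^2\le\frac9{25}\cdot\frac43(\|Ka^k\|^2+3\|b^k\|^2)$, summing over $k$ yields
\begin{equation}\label{eq:energy}
d_0^2\ge\sum_i\mathcal E_i,\qquad\mathcal E_i:=\sum_{k\ge1}\Big(\tfrac32(a_i^k)^2+\tfrac{25}{12}(e_i^k)^2\Big).
\end{equation}
For $i\in\mathcal F$, the sign $\sigma_i^k$ changes a finite odd number $j$ of times. If $j=1$ and the change occurs at time $t$, put $w_k:=-\sigma_i^0\,4^{-|k-t|}$. If $j\ge3$, put $w_k:=(\sigma_i^k-\sigma_i^{k-1})/(2j)$. In both cases
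\[
|w_1|\le1,\qquad\sum_{k\ge1}w_k^2\le\tfrac{17}{15},\qquad\sum_{k\ge1}\big(w_k-\tfrac12w_{k+1}\big)^2\le\tfrac{53}{60}.
\]
Multiply entry $i$ of \eqref{eq:kick} by $w_k$ and sum. The left side gives $s_i$, so by the Cauchy--Schwarz inequality,
\[
s_i\le\big(\tfrac23\cdot\tfrac{53}{60}+\tfrac{12}{25}\cdot\tfrac{17}{15}\big)^{1/2}\mathcal E_i^{1/2}+\tfrac12|a_i^0| .
\]
With \eqref{eq:energy}, we conclude that
\begin{equation}\label{eq:sF}
\|s_{\mathcal F}\|\le1.07\,d_0+\tfrac12\|p^0\| .
\end{equation}

Let $\mathcal R$ be the product of the lines $y_i=\sigma_i^0x_i$ for the $\xi$-pairs and of the half-lines selected by \eqref{eq:proj} at $z^0$ for the $\zeta$-pairs. Then $\bar z^0=P_{\mathcal R}(z^0)$. Let $z\in S_1$ have $\xi=\frac25\xi^*+\frac35D\sigma^0$ and $|\zeta|=|\zeta^*|$, with the signs of $\zeta$ prescribed by $\mathcal R$. As $\|\xi^*-D\sigma^0\|=2\|s_{\mathcal F}\|$,
\[
\dist(z,\mathcal R)^2\le\tfrac12\|\xi-D\sigma^0\|^2+\|K(\xi-\xi^*)\|^2\le(0.32+0.5184)\|s_{\mathcal F}\|^2\le0.92^2\|s_{\mathcal F}\|^2 .
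\]
Also $\|z^0-z\|=O(\res(x^0)+\|s_{\mathcal F}\|)=O(d_0)$, with absolute constants. By \eqref{eq:convex} and \eqref{eq:sF},
\[
d_0^2\le0.92\cdot1.07\,d_0^2+O(\|p^0\|\,d_0).
\]
Since $0.92\cdot1.07<1$, it follows that $d_0=O(\|p^0\|)$.
\end{proof}

\begin{corollary}\label{cor:P}
Break ties in \eqref{eq:proj} by $\sigma_i=1$. For rational $(A,c,z^0)$ satisfying (i) or (ii) of Theorem~\ref{thm:small}, success of MAP can be decided in polynomial time.
\end{corollary}

\begin{proof}
Take $\beta$ rational. For every diagonal sign matrix $\Sigma$ we have $\|(A-\Sigma)^{-1}\|\le\frac52$. By Cramer's rule, we can compute $\varepsilon>0$ of polynomial bit size such that all nonzero entries of all vectors $x^\Sigma:=(A-\Sigma)^{-1}c$ have absolute value at least $\varepsilon$.

Run MAP until, for some $k\ge1$, either $d_{k+1}>\beta d_k$ or $d_k<\varepsilon/5$. This takes polynomially many steps, and the bit size of the iterates grows at most linearly with $k$. In the first case MAP does not succeed, by Theorem~\ref{thm:small}. In the second, let $\Sigma$ contain the signs of $x^k$, and let $z^\Sigma$ be the point of $S_1$ with $x$-part $x^\Sigma$. Then $\|z^k-z^\Sigma\|\le\sqrt2\cdot\frac52\res(x^k)\le5d_k<\varepsilon$. Hence $\Sigma x^\Sigma\ge0$, so $z^\Sigma\in S_1\cap S_2$, and MAP converges to it by Lemma~\ref{lem:local}.
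\end{proof}

\begin{remark}
Consider the supremum of those $\nu$ for which all successful sequences with $\|A\|\le\nu$ satisfy $d_{k+1}\le\beta d_k$ for all $k\ge1$, with some $\beta=\beta(\nu)<1$. By Theorems~\ref{thm:delay} and~\ref{thm:small}, it lies in $[1/25,1/\sqrt2]$ for general matrices and in $[3/5,1/\sqrt2]$ for two-block matrices. Its exact value is open in both cases.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACT21} J.~H. Alcantara, J.-S. Chen and M.~K. Tam, \emph{Method of alternating projection for the absolute value equation}, arXiv:2106.03268 (2021). Statement numbers refer to the 2021 preprint.

\bibitem{AL22} J.~H. Alcantara and C.-p. Lee, \emph{Global convergence and acceleration of projection methods for feasibility problems involving union convex sets}, arXiv:2202.10052.

\bibitem{DT19} M.~N. Dao and M.~K. Tam, \emph{Union averaged operators with applications to proximal algorithms for min-convex functions}, J. Optim. Theory Appl. \textbf{181} (2019).

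\bibitem{Du17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and A.~Singh, \emph{Gradient descent can take exponential time to escape saddle points}, NeurIPS 2017, arXiv:1705.10412.

\bibitem{GM89} E.~Goles and S.~Mart\'inez, \emph{Exponential transient classes of symmetric neural networks for synchronous and sequential updating}, Complex Systems \textbf{3} (1989), 589--597.

\bibitem{HS65} J.~Hartmanis and R.~E. Stearns, \emph{On the computational complexity of algorithms}, Trans. Amer. Math. Soc. \textbf{117} (1965), 285--306.

\bibitem{Maa96} W.~Maass, \emph{Lower bounds for the computational power of networks of spiking neurons}, Neural Comput. \textbf{8} (1996), 1--40.

\bibitem{MM06} O.~L. Mangasarian and R.~R. Meyer, \emph{Absolute value equations}, Linear Algebra Appl. \textbf{419} (2006), 359--367.

\bibitem{MS23} L.~Michel and A.~Scott, \emph{Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut}, arXiv:2310.19594.

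\bibitem{MT10} B.~Monien and T.~Tscheuschner, \emph{On the power of nodes of degree four in the local max-cut problem}, CIAC 2010.

\bibitem{Orp96} P.~Orponen, \emph{The computational power of discrete Hopfield nets with hidden units}, Neural Comput. \textbf{8} (1996).

\bibitem{RW16} T.~Roughgarden and J.~R. Wang, \emph{The complexity of the $k$-means method}, ESA 2016.

\bibitem{SS95} H.~T. Siegelmann and E.~D. Sontag, \emph{On the computational power of neural nets}, J. Comput. System Sci. \textbf{50} (1995), 132--150.

\bibitem{SOA00} J.~\v{S}\'ima, P.~Orponen and T.~Antti-Poika, \emph{On the computational complexity of binary and analog symmetric Hopfield nets}, Neural Comput. \textbf{12} (2000).

\end{thebibliography}

\end{document}
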